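# Nearly Least Distributions in the Weak Relative Majorization Ordering: Sharp Bounds for Estimation in Convex Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* - A member of a discrete model which is least in weak relative majorization, with respect to the empirical distribution, minimizes every divergence consistent with that pre-order. Such a member need not exist. We define the regret of an estimate as the probability mass that must be moved, in the worst case, to bring it below a competitor from the model. For closed convex models and samples with $k\ge2$ distinct values, we prove that some member has regret at most $(1-1/k)^k<1/e$. When empty cells are allowed, this constant is the best possible. If the estimate is obtained by minimizing a functional which may depend on the sample but not on the model, the best bound valid for all samples, closed convex models and minimizers is exactly $1/2$. If the functional must also be a $\phi$-divergence consistent with the pre-order, the best bound is the trivial value $1$.

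*Key-Words:* - Relative majorization; statistical functional; divergence measure; convex model; deficiency; least favourable distribution

## 1 Introduction

Different divergence measures generally select different estimates from the same sample. Building on Joe's relative majorization [8], Lando and Bertoli-Barsotti [9] explain when they agree: if $G$ lies below $H$ in weak relative majorization with respect to the empirical distribution $F$, then $G$ is at least as good as $H$ for two large classes of divergences. The strongest improvement of this result would be an estimate lying below every member of the model, since the choice of a divergence would then be immaterial. In this paper we determine how nearly that can be achieved in convex models, such as mixtures with known components.

Least elements exist under special structure, as shown by Veinott [13] for network flows, Fujishige [2] for polymatroids, and Huber and Strassen [7] for 2-alternating capacities. They can fail to exist otherwise; see Gül [4] for a recent example in robust testing. For general convex sets, the closest result known to us is due to Goel and Meyerson [3]. It concerns uniform weights and gives a multiplicative approximation, whose factor is logarithmic in a ratio that depends on the set. We treat arbitrary empirical weights and an additive error, called regret, and obtain sharp universal constants.

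Regret is defined in section 2, and takes values in $[0,1]$. In section 3.1 we find its exact minimax value in terms of the number $k$ of observed cells and a bound on the distance from $F$ to the model. Without such a bound the value is $(1-1/k)^k$. In section 3.2 we find the rate at which the limit $1/e$ is approached as the sample size grows. We then consider the minimization of a functional chosen without reference to the model. The optimal constant rises to $1/2$ for arbitrary functionals (section 3.3), and to $1$ for the divergences of [9] (section 3.4). Section 3.5 gives an example and an approximate Huber-Strassen theorem for arbitrary convex hypotheses.

Some ingredients have earlier sources. Mixing solutions which are optimal at different scales is the idea of [3]. The scalar extremal problem reached at the end of Theorem 1, with the same constants, occurs in the prophet inequalities of Hill and Kertz [5], and its limit occurs in the pricing problem of Bergemann and Schlag [1]. The proof of Theorem 4 uses a cycle of choices, as in revealed preference theory [10].

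## 2 Notation and preliminary results

Let $S$ be a finite or countable set. Let $F$ be the empirical distribution of a sample of size $n$, with frequencies $f_x$ and support $S_F$ of cardinality $k$. Points outside $S_F$ are called empty cells. The probabilities of distributions $G,H$ are written $g_x,h_x$, and $\|G-H\|=\sum_x(g_x-h_x)_+$ is the total variation distance.

For $z\in[0,1]$ set

$$U_G(z)=\min\Big\{\sum_{S_F}\theta_xg_x:\ 0\le\theta_x\le1,\ \sum_{S_F}\theta_xf_x=z\Big\}.\tag{1}$$

This is the integral over $[0,z]$ of the increasing rearrangement of $g/f$ with respect to $F$. As a function of $z$ it is convex, non-decreasing and $n$-Lipschitz, and $0\le U_G(z)\le z$. Moreover $|U_G-U_H|\le\|G-H\|$. Formula (1) also defines $U_g$ for any $g\in\mathbb R_+^k$, and $U_g(z)$ is continuous, concave and non-decreasing in $g$.

**Definition 1** ([9]). We write $G\precsim_F^wH$ if $U_G\ge U_H$ on $[0,1]$. A functional $\Phi$ is *consistent* if $G\precsim_F^wH$ implies $\Phi(G)\le\Phi(H)$.

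The divergences shown to be consistent in [9] have two forms. Form A is

$$d_\phi(F,G)=\sum_{S_F}f_x\,\phi(g_x/f_x),\qquad \phi\text{ convex and non-increasing}.\tag{2}$$

Form B is $\sum_Sg_x\psi(f_x/g_x)$, with $\psi$ convex and finite at $0$. It equals $\psi(0)+d_\phi(F,G)$ for $\phi(t)=t(\psi(1/t)-\psi(0))$, which is convex and non-increasing. Hence (2) covers both forms.

**Definition 2.** A *convex model* is a non-empty convex family $\mathcal D$ of distributions on $S$ whose restrictions to $S_F$ form a closed subset of $\mathbb R^k$. For any model $\mathcal D$, the *regret* of $G\in\mathcal D$ is

$$r(G)=\sup_{H\in\mathcal D}\Delta(G,H),\qquad \Delta(G,H)=\max_{0\le z\le1}\big(U_H(z)-U_G(z)\big).$$

Thus $r(G)=0$ exactly when $G$ is least in $\mathcal D$. The quantity $\Delta$ is a one-sided deficiency of dichotomies [12], [11]. The following interpretations are essentially known. We include a proof, which uses the flattening construction of [6].

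**Proposition 1.**

i) $\Delta(G,H)$ is the maximum of $d_\phi(F,G)-d_\phi(F,H)$ over convex, non-increasing, 1-Lipschitz functions $\phi$.

ii) $\Delta(G,H)$ is the minimum of $\|G-G'\|$ over all distributions $G'$ on $S$ such that $G'\precsim_F^wH$.

*Proof.* i) For $t\ge0$ we have $\sum_{S_F}(tf_x-g_x)_+=\max_z(tz-U_G(z))$. By convex conjugation, $\Delta(G,H)$ is the maximum of the stated difference over the functions $\phi(y)=(t-y)_+$. On $[0,n]$, which contains all the ratios, every $\phi$ in the statement is a constant plus a mixture of these functions with total weight at most $1$.

ii) Put $\delta=\Delta(G,H)$. If $G'\precsim_F^wH$, then $U_H-U_G\le U_{G'}-U_G\le\|G-G'\|$.

Conversely, take $G'=G$ if $\delta=0$, and $G'=F$ if $\delta\ge\|G-F\|$. Otherwise add mass $\delta$ by raising $g_x$ to $\max(g_x,t_1f_x)$, for a suitable $t_1<1$. Remove mass $\delta$ from the empty cells and, if these do not suffice, remove the remainder by lowering $g_x$ to $\min(g_x,t_2f_x)$, for a suitable $t_2>1$. Then $U_{G'}=U_G+\delta\ge U_H$ on an interval $[z_1,z_2]$, and $U_{G'}$ is affine on each side of it. Also, either $z_2=1$ or $U_{G'}(1)=1$. Convexity of $U_H$ gives $U_{G'}\ge U_H$ everywhere. ∎

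## 3 Regret and minimum divergence

### 3.1 The best estimate in a convex model

For $k\ge2$ and $0<\tau\le1$ define

$$\delta_k(\tau)=\max_{1-\tau\le u\le1}(k-1)\,u\,\big(1-u^{1/(k-1)}\big).$$

The maximum over $[0,1]$ is attained at $u=(1-1/k)^{k-1}$, so that $\delta_k(1)=(1-1/k)^k$.

**Theorem 1.** Let $k\ge2$, and let $\mathcal D$ be a convex model with a member at total variation distance at most $\tau$ from $F$. Then some $G\in\mathcal D$ satisfies $r(G)\le\delta_k(\tau)$. In particular, every convex model has a member with regret at most $(1-1/k)^k$.

Write $U^*=\max_{H\in\mathcal D}U_H$. This function is continuous, convex and non-decreasing, with $U^*(0)=0$ and $U^*(1)\le1$. The curves $U_H$ can bend at any of the subset sums of $f$, which may be exponentially many. The first lemma reduces the problem to $k$ of them.

**Lemma 1.** Let $\delta>0$, and suppose that every member of a convex model $\mathcal D$ has regret greater than $\delta$. Then there are multiples of $1/n$, say $0<s_1<\dots<s_k=1$, and a non-negative measure $\mu$ on these points, such that

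$$\int U_H\,d\mu\le1\quad\text{for all }H\in\mathcal D,\qquad\int(U^*-\delta)_+\,d\mu>1.\tag{3}$$

*Proof.* The set $K=\{g\in\mathbb R_+^k:U_g\ge U^*-\delta\}$ is closed and convex, contains $f$, and is preserved by increasing any coordinate. It is disjoint from the compact convex set of restrictions of $\mathcal D$. Strict separation and rescaling give a vector $c\ge0$ with $c\cdot h\le1$ on $\mathcal D$ and $c\cdot g>1$ on $K$.

Number the observed cells so that $c_1\ge\dots\ge c_k$, and put $c_{k+1}=0$. Let $s_j=f_1+\dots+f_j$, $s_0=0$ and $\mu\{s_j\}=c_j-c_{j+1}$. Summation by parts and (1) give

$$c\cdot h=\sum_j\mu\{s_j\}(h_1+\dots+h_j)\ge\int U_H\,d\mu,$$

which proves the first inequality.

Now let $v=(U^*-\delta)_+$ and $g_j=v(s_j)-v(s_{j-1})\ge0$. Since $v$ is convex, the ratios $g_j/f_j$ are non-decreasing. Hence $U_g$ is the linear interpolant of $v$ at the points $s_j$, and $U_g\ge v$. Thus $g\in K$, and $\int v\,d\mu=c\cdot g>1$. ∎

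To use (3), define for $0\le a<1$

$$e_a(z)=\frac{(z-a)_+}{1-a},\qquad\kappa(a)=\int e_a\,d\mu.$$

Both are non-increasing in $a$. Fix a finite set $Z\subset(0,1]$ containing $s_1,\dots,s_k$. By (3), $U^*(1)>\delta$, so there is a unique $a_1\in(0,1)$ with $U^*(a_1)=\delta$. Let $a_2<\dots<a_{m+1}=1$ be the points of $Z$ greater than $a_1$.

For $1\le i\le m$, let $L_i$ be the affine function which agrees with $U^*$ at $a_i$ and $a_{i+1}$. Put $L_0\equiv\delta$ and $A_i=L_i(1)$. Consecutive lines meet at $a_i$ and have non-decreasing slopes. Therefore $\delta=A_0\le A_1\le\dots\le A_m\le1$, and

$$L_i(z)-L_{i-1}(z)=(A_i-A_{i-1})\frac{z-a_i}{1-a_i}.\tag{4}$$

**Lemma 2.** Under the assumptions of Lemma 1,

$$\sum_{i=1}^m(A_i-A_{i-1})\kappa(a_i)>1,\qquad\kappa(a_i)\le\frac1{A_i}\quad(1\le i\le m).\tag{5}$$

*Proof.* By (4), $(U^*-\delta)_+=\sum_i(A_i-A_{i-1})e_{a_i}$ on $Z$. Integration gives the first assertion.

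For the second, choose $H\in\mathcal D$ with $U_H(a_{i+1})=U^*(a_{i+1})$. The convex function $U_H-L_i$ is non-positive at $a_i$ and zero at $a_{i+1}$. Hence $U_H\ge L_i\ge A_ie_{a_i}$ on $[a_{i+1},1]$. The function $e_{a_i}$ vanishes on $[0,a_i]$, and $\mu$ has no mass in $(a_i,a_{i+1})$. So (3) yields $A_i\kappa(a_i)\le1$. ∎

*Proof of Theorem 1.* Suppose that all regrets exceed $\delta=\delta_k(\tau)$. Apply the lemmas with $Z=\{s_1,\dots,s_k\}$, so that $m\le k$.

We first show that $(1-\tau)\kappa(a_1)\le1$. By (3), it suffices to find $H\in\mathcal D$ with $U_H\ge(1-\tau)e_{a_1}$.

If $a_1\ge\tau$, take $H$ with $\|F-H\|\le\tau$. Then (1) gives $U_H(z)\ge(z-\tau)_+\ge(1-\tau)e_{a_1}(z)$.

If $a_1<\tau$, take $H$ with $U_H(a_1)=\delta$. Bernoulli's inequality gives $(k-1)(1-u^{1/(k-1)})\ge1-u$, so $\delta\ge\tau(1-\tau)$. By convexity, for $z\ge a_1$,

$$U_H(z)\ge\delta z/a_1\ge(1-\tau)z\ge(1-\tau)e_{a_1}(z).$$

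Consequently $\kappa(a_i)\le1/B_i$ for $i\ge1$, where $B_i=\max(A_i,1-\tau)$. In the sum $\sum_i(A_i-A_{i-1})/B_i$, each of $A_1,\dots,A_m$ has a non-negative coefficient. Replacing them by $B_1,\dots,B_m$, we obtain from (5)

$$1<1-\frac{\delta}{B_1}+\sum_{i=2}^m\Big(1-\frac{B_{i-1}}{B_i}\Big).$$

Put $u=B_1\in[1-\tau,1]$, and $B_i=B_m$ for $m<i\le k$. The $k-1$ ratios $B_{i-1}/B_i$ have product at least $u$. By the arithmetic-geometric mean inequality, the right side is at most

$$1-\delta/u+(k-1)\big(1-u^{1/(k-1)}\big)\le1,$$

a contradiction. ∎

All the lower bounds use $S=\{0,1,\dots,k\}$, where $0$ is the only empty cell. For an integer $M\ge1$, call the sample *$M$-lacunary* if $f_j\ge M(f_{j+1}+\dots+f_k)$ for $1\le j<k$. The counts $(M+1)^{k-j}$ have this property, and keep it if observations are added to cell $1$. Let $E_j$ be the point mass at $j$, and put $C_j(G)=g_1+\dots+g_j$, with $C_0=0$.

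**Lemma 3.** For an $M$-lacunary sample,

$$\Delta(G,H)\ge\max_{0\le j\le k}\big(C_j(H)-C_j(G)\big)-1/M.$$

If $g_i,h_i\ge1/M$ for $1\le i\le k$, then $\Delta(G,H)$ equals the maximum on the right.

*Proof.* Let $s_j=f_1+\dots+f_j$. By (1), $U_G(s_j)\le C_j(G)$. Any $\theta$ feasible in (1) for $z=s_j$ satisfies $(1-\theta_i)f_i\le1-s_j\le f_i/M$ for $i\le j$. Hence $U_H(s_j)\ge C_j(H)-1/M$.

Under the additional assumption, $g_i/f_i\le1/(Mf_{i+1})\le g_{i+1}/f_{i+1}$, and likewise for $h$. The two curves are then the linear interpolants of $C_j(G)$ and $C_j(H)$ at the points $s_j$. ∎

**Theorem 2.** Let $k\ge2$, $0<\tau\le1$ and $M\ge1/\tau$. For every $M$-lacunary sample there is a convex model, with a member at distance at most $\tau$ from $F$, in which every regret is at least $\delta_k(\tau)-1/M$. Hence the constant in Theorem 1 is sharp.

*Proof.* Let $u$ attain the maximum defining $\delta_k(\tau)$, and put $u_j=u^{(k-j)/(k-1)}$. Let $\mathcal D$ be the convex hull of

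$$H_j=u_jE_j+(1-u_j)E_0,\qquad j=1,\dots,k.\tag{6}$$

Since $f_1\ge M/(M+1)$, we have $\|F-H_1\|=1-\min(f_1,u)\le\tau$.

Define $\pi_j=u(1/u_j-1/u_{j+1})$ for $j<k$, and $\pi_k=u$. These are probability weights, with $\sum_{j\ge i}\pi_j=u/u_i$. For a mixture $G=\sum_iw_iH_i$ we get

$$\sum_j\pi_jC_j(G)=\sum_iw_iu_i\frac u{u_i}=u,\qquad\sum_j\pi_jC_j(H_j)=\sum_j\pi_ju_j=u+\delta_k(\tau).$$

Thus $C_j(H_j)-C_j(G)\ge\delta_k(\tau)$ for some $j$, and Lemma 3 applies. ∎

In [9] all members of the model have the same support. This can be arranged here, and in Theorem 4 below, by replacing each $G$ with $(1-\lambda)G+\lambda G^\circ$, where $G^\circ$ has full support and is close to $F$. Regrets change by at most $2\lambda$.

### 3.2 Dependence on the sample size

Let $R_n$ be the supremum of $\min_{G\in\mathcal D}r(G)$ over all sets $S$, samples of size $n$ and convex models $\mathcal D$. Although $k$ can be as large as $n$, the worst case behaves as if there were only about $\ln n/\ln\ln n$ observed cells.

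**Theorem 3.** As $n\to\infty$,

$$R_n=\frac1e\Big(1-(1+o(1))\frac{\ln\ln n}{2\ln n}\Big).$$

*Proof.* Recall that $(1-1/N)^N=e^{-1}(1-1/(2N)+O(N^{-2}))$.

For the lower bound take $M=\lceil\ln n\rceil$ and $k=\lfloor\ln n/\ln(M+1)\rfloor$. There is an $M$-lacunary sample of size $n$ with $k$ observed cells. Theorem 2 gives $R_n\ge(1-1/k)^k-1/M$, where $k\sim\ln n/\ln\ln n$ and $1/M=o(1/k)$.

For the upper bound we prove that, for every integer $M\ge2$,

$$R_n\le(1-1/N)^N,\qquad N=16M+2+\lfloor\log_Mn\rfloor.\tag{7}$$

This suffices, because $M=\lceil\ln n/(\ln\ln n)^2\rceil$ gives $N\sim\ln n/\ln\ln n$.

Suppose that all regrets in some convex model exceed $\delta=(1-1/N)^N\ge1/4$. Apply Lemmas 1 and 2 with $Z=\{1/n,2/n,\dots,1\}$. For $i<m$ we then have $1/n\le1-a_i\le2(1-a_{i+1})$.

We claim that $\kappa(a_p)\le1/A_q$ whenever

$$1\le p\le q<m,\qquad1-a_p\le M(1-a_q),\qquad A_{q+1}-A_p\le\frac1{8M}.\tag{8}$$

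Choose $H$ with $U_H(a_{q+1})=U^*(a_{q+1})$. As in Lemma 2, convexity gives $U_H\ge L_q$ to the right of $a_{q+1}$, and $U_H\ge L_{q+1}$ to its left. For $l\in\{q,q+1\}$, (4) and (8) imply

$$L_l(a_p)\ge\delta-2M(A_{q+1}-A_p)\ge0,\qquad L_l(1)\ge A_q.$$

Both lines therefore lie above $A_qe_{a_p}$ on $[a_p,1]$. Hence $U_H\ge A_qe_{a_p}$, and (3) proves the claim.

We now partition $\{1,\dots,m\}$ into intervals. Call $i$ exceptional if $i=m$ or $\lfloor8MA_{i+1}\rfloor\ne\lfloor8MA_i\rfloor$. There are at most $8M+1$ exceptional indices, and each forms its own block. Group the other indices according to the pair

$$\Big(\lfloor8MA_i\rfloor,\ \Big\lfloor\log_M\frac1{1-a_i}\Big\rfloor\Big).$$

Both coordinates are non-decreasing in $i$, so there are at most $1+8M+\lfloor\log_Mn\rfloor$ groups. Each is an interval $[p,q]$ satisfying (8).

There are thus at most $N$ blocks. By the claim, Lemma 2 and the monotonicity of $\kappa$, a block $[p,q]$ contributes at most $1-A_{p-1}/A_q$ to the sum in (5). The product of the ratios $A_{p-1}/A_q$ is $\delta/A_m\ge\delta$. After padding with ratios equal to $1$, the arithmetic-geometric mean inequality bounds the sum by $N(1-\delta^{1/N})=1$. This contradicts (5) and proves (7). ∎

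### 3.3 Estimates which minimize a functional

The regret is itself a consistent functional, but it depends on the model through $U^*$. A functional of the kind studied in [9] assigns a value to the pair $(F,G)$ alone. We now determine the cost of this restriction. Consider

$$V_G(1/2)=\max\{z\in[0,1]:U_G(z)\le1/2\},$$

a single value of the inverse curve $V_G$ used in the proof of Theorem 2 of [9].

**Theorem 4.**

i) The functional $V_G(1/2)$ is consistent and attains its minimum on every convex model. On any model, convex or not, each of its minimizers has regret at most $1/2$.

ii) For every $\varepsilon>0$ there are a sample and finitely many convex models with the following property. Any functional $\Phi$ which attains its minimum on each of them has, on at least one of them, a minimizer with regret greater than $1/2-\varepsilon$. The functional may depend on the sample, and need not be consistent or continuous.

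*Proof.* i) Consistency follows from the definition. For $0\le z<1$, the inequality $V_G(1/2)>z$ is equivalent to $U_G(z)<1/2$. Hence the functional is lower semicontinuous, and attains its minimum by compactness.

Let $G$ be a minimizer, with value $z_0$. For $z\le z_0$, every $H$ in the model has $U_H(z)\le1/2$. For $z>z_0$, we have $U_G(z)>1/2$. In both cases $U_H(z)-U_G(z)\le1/2$.

ii) Choose $\eta\in(0,1)$ with $2\eta<\varepsilon$, and an integer $m\ge1/\eta$ with $(1-\eta)^m\le\eta$. Take $k=2m$ and an $M$-lacunary sample with $M\ge1/\eta$. Define $H_j$ by (6), now with $u_j=1/2$ for $j\le m$ and $u_j=1$ for $j>m$. Indices of the $H_j$ and of their weights are read cyclically in $\{1,\dots,k\}$.

Since $u_j$ is non-decreasing, $C_j(H_j)\ge C_j(H_i)$ for all $i,j$. Moreover,

$$C_j(H_j)-C_j(H_{j+s})\ge1/2,\qquad s=1,\dots,m.\tag{9}$$

Indeed, if $j+s\le k$, the second term is zero. Otherwise $j>m$ and $j+s-k\le m$, so the two terms are $1$ and $1/2$.

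Let $\mathcal D_j$ consist of the mixtures $G=\sum_iw_iH_i$ whose weights satisfy

$$w_{j+s}\ge\eta\,(w_{j+s}+w_{j+s+1}+\dots+w_{j+k-1}),\qquad s=1,\dots,m.\tag{10}$$

This is a convex model containing $H_j$. Each $G\in\mathcal D_j$ has two properties.

a) *If $w_j\ge\eta$, then $G\in\mathcal D_{j-1}$.* The first constraint of $\mathcal D_{j-1}$ follows from $w_j\ge\eta$. The others follow from (10) by dropping the last term on the right.

b) *If $w_j<\eta$, then the regret of $G$ in $\mathcal D_j$ exceeds $1/2-\varepsilon$.* By (10), the sum in parentheses is multiplied by at most $1-\eta$ when $s$ increases by one. Hence $w_{j+m+1}+\dots+w_{j+k-1}\le(1-\eta)^m\le\eta$, and so $w_{j+1}+\dots+w_{j+m}>1-2\eta$. By (9) and Lemma 3, $\Delta(G,H_j)>1/2-\eta-1/M\ge1/2-2\eta$.

Now let $G$ minimize $\Phi$ on the union of the $k$ models, say $G\in\mathcal D_j$. Since $k\eta>1$, some weight of $G$ is less than $\eta$. Let $l$ be the first index in the sequence $j,j-1,j-2,\dots$ with $w_l<\eta$. By a), $G$ belongs to $\mathcal D_l$, and therefore minimizes $\Phi$ there. Property b) concludes the proof. ∎

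### 3.4 Estimates which minimize a divergence

Divergences admit no non-trivial bound, even if $\phi$ is chosen after seeing the sample and the model contains an almost least member.

**Theorem 5.** For every $\varepsilon>0$ there are a sample and finitely many models, each a segment of strictly positive distributions, such that:

i) every one of these models has a member with regret less than $\varepsilon$;

ii) every divergence (2) has, on at least one of them, a minimizer with regret greater than $1-\varepsilon$. If $\phi$ is strictly decreasing, this minimizer is unique.

*Proof.* Choose $\eta\in(0,1)$ with $2\eta<\varepsilon$, put $\rho=1-\eta$, and take $m$ with $\rho^m<\eta$. Let $k=2m+2$ and $\beta=\eta/(k+1)$, and take an $M$-lacunary sample with $M\ge1/\beta$.

For $1\le i<j\le k$ and $0<b<1$, consider the segment

$$G_w=\beta\sum_{l=0}^kE_l+\rho\big[w\,(bE_i+(1-b)E_0)+(1-w)E_j\big],\qquad0\le w\le1.$$

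By the equality case of Lemma 3, the regret in this model is

$$r(G_w)=\rho\max\{b(1-w),\,(1-b)w\}.\tag{11}$$

We use the triples $(i,j,b)=(i,i+1,\rho)$ for $i<k$, together with $(1,k,\eta)$. In each case one endpoint has regret $\rho\eta<\varepsilon$, which proves i). The other endpoint has regret $\rho^2>1-\varepsilon$.

Let $\gamma$ be minus the right derivative of $\phi$. It is non-negative and non-increasing. Put $\gamma_l^+=\gamma(\beta/f_l)$ and $\gamma_l^-=\gamma(1/f_l)$. On every segment, $\gamma_l^-\le\gamma(g_l/f_l)\le\gamma_l^+$. Since $\beta/f_{l+1}\ge1/f_l$, we also have $\gamma_{l+1}^+\le\gamma_l^-$. The function $w\mapsto d_\phi(F,G_w)$ is Lipschitz, and its derivative is almost everywhere

$$\rho\,\big[\gamma(g_j/f_j)-b\,\gamma(g_i/f_i)\big].\tag{12}$$

Suppose first that $\gamma_{i+1}^->\rho\gamma_i^+$ for some $i<k$. On the segment $(i,i+1,\rho)$, expression (12) is positive. The unique minimizer is $G_0$, which has regret $\rho^2$ by (11).

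Otherwise $\gamma_{i+2}^+\le\gamma_{i+1}^-\le\rho\gamma_i^+$ for all $i\le k-2$. Hence $\gamma_k^+\le\rho^m\gamma_2^+\le\rho^m\gamma_1^-$. On the segment $(1,k,\eta)$, expression (12) is at most $\rho(\rho^m-\eta)\gamma_1^-\le0$. Thus $G_1$ is a minimizer, again with regret $\rho^2$. If $\phi$ is strictly decreasing, then $\gamma_1^->0$ and the minimizer is unique. ∎

### 3.5 An example and an application to testing

**Example 1.** Let the counts on three cells be $(99,1,0)$, and consider the badly fitting model

$$G_w=(1-w)(0.10,\,0.01,\,0.89)+w\,(0.01,\,0.98,\,0.01),\qquad0\le w\le1.$$

Every curve $U_{G_w}$ bends only at $z=0.99$, which gives $r(G_w)=\max\{0.09w,\,0.88(1-w)\}$. Table 1 compares five criteria.

| Criterion | Minimizer $w$ | Regret |
|---|---|---|
| Chi-square, form B | 0.000 | 0.880 |
| Kullback-Leibler, form A | 0.001 | 0.879 |
| Hellinger | 0.100 | 0.792 |
| $V_G(1/2)$ | 1.000 | 0.090 |
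| Regret | 0.907 | 0.082 |

Table 1: estimates and their regrets, rounded to three decimals.

By (1), $U_G(1-\alpha)$ is the least type II error of a level $\alpha$ test of $F$ against $G$. In this form the constant $1/e$ extends to two composite hypotheses on any sample space. Write $T_\alpha(P,Q)$ for the least type II error of a randomized level $\alpha$ test of $P$ against $Q$, based on one observation.

**Theorem 6.** Let $\mathcal P,\mathcal Q$ be non-empty convex sets of probability measures on a measurable space. For every $\varepsilon>0$ there is a pair $(P^*,Q^*)\in\mathcal P\times\mathcal Q$ such that

$$T_\alpha(P^*,Q^*)\ge T_\alpha(P,Q)-1/e-\varepsilon$$

for all $\alpha\in[0,1]$, $P\in\mathcal P$ and $Q\in\mathcal Q$. The constant $1/e$ cannot be decreased.

*Proof.* Let $W_{P,Q}(t)=\int\min(t\,dP,dQ)$ for $t\ge0$. It takes values in $[0,1]$, is concave in $(P,Q)$, and is non-decreasing and 1-Lipschitz in $t$. The Neyman-Pearson lemma gives

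$$T_\alpha(P,Q)=\sup_{t\ge0}\big(W_{P,Q}(t)-\alpha t\big).$$

It therefore suffices to find a pair with $W_{P^*,Q^*}\ge W^*-1/e-\varepsilon$, where $W^*=\sup_{P,Q}W_{P,Q}$.

Take $N\ge2/\varepsilon$ and $v_j=e^{-1+j/N}$ for $0\le j\le N$, so that $v_j-v_{j-1}\le v_j/N$. For $j\ge1$, if $W^*$ takes the value $v_j$, let $t_j$ be the first point where it does, and choose a pair with $W_{P_j,Q_j}(t_j)\ge v_j-\varepsilon/2$. Otherwise choose $(P_j,Q_j)$ arbitrarily. Let $(P^*,Q^*)$ be the average of these $N$ pairs.

If $W^*(t)<1/e$, there is nothing to prove at $t$. Otherwise let $l$ be the largest index with $v_l\le W^*(t)$. Then $t_j\le t$ for $1\le j\le l$, and

$$W_{P^*,Q^*}(t)\ge\frac1N\sum_{j=1}^lv_j-\frac\varepsilon2\ge v_l-\frac1e-\frac\varepsilon2\ge W^*(t)-\frac1e-\varepsilon.$$

Sharpness follows from Theorem 2, with $\mathcal P=\{F\}$, $\tau=1$ and $k,M\to\infty$. ∎

## 4 Conclusion

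A convex model need not have a least member in weak relative majorization, but it always has one with regret below $1/e$. Over all samples and convex models, the optimal guarantee is $1/e$ for unrestricted estimates, $1/2$ for the minimizers of a functional of $(F,G)$, and $1$ for the minimizers of a consistent divergence of form A or B. Consistency of a divergence with the pre-order thus gives no uniform guarantee that its minimizer is nearly least, while the functional $V_G(1/2)$ gives the best guarantee available without reference to the model. These are worst-case statements, and the extremal examples use very unequal counts. They measure agreement with the pre-order, and make no claim about the sampling error of the estimates.
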